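# On the Critical Dimension for Variance Estimation in Single-Index Models with a Non-Flat Link

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many covariates a single-index model can have before its error variance ceases to be estimable at the root-$n$ rate. The link is unknown with Hölder smoothness $s>1$, the errors are homoscedastic with bounded conditional fourth moments, and no sparsity is assumed. Suppose first that the mean squared slope of the link is bounded away from zero, and that the unknown design is sub-Gaussian with bounded densities for its one- and two-dimensional projections. With $p=n^\gamma$ covariates, $0<\gamma<1$, the minimax exponent is $\min\{1/2,\,s(1-\gamma)\}$. For $\gamma<1-1/(2s)$, an MSE-type estimator is first-order equivalent to the average of the unobserved squared errors. For a standard normal design and a mean slope bounded away from zero, we find the exact minimax rate in every dimension,
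$$n^{-1/2}+\min\Big\{1,\frac{\log(1+p/n)}{\log n}\Big\}^{s},$$
and attain it with an explicit difference-based U-statistic. In that model, root-$n$ estimation is possible if and only if $p=O(n^{1-1/(2s)}\log n)$, and uniformly consistent estimation is possible if and only if $p\le n^{1+o(1)}$.

## 1 Introduction

In linear regression, dividing the residual sum of squares by $n-p$ gives a root-$n$ estimator of the error variance even when $p=n/2$. It is natural to ask how much of this survives when the link is unknown. Let $(X_i,Y_i)$ be i.i.d. observations from the single-index model (SIM)
$$Y_i=m(X_i)+\epsilon_i,\qquad m(x)=g(\theta'x),\qquad i=1,\dots,n, \tag{1.1}$$
where the unit vector $\theta\in\mathbb R^p$ and the function $g$ are unknown, $E(\epsilon|X)=0$ and $\mathrm{Var}(\epsilon|X)=\sigma^2$.

For a univariate covariate, $\sigma^2$ is classically estimated from residuals (Hall and Marron 1990) or from differences (Hall, Kay and Titterington 1990). Minimax theory for unstructured regression in fixed dimension is developed by Wang et al. (2008), Shen et al. (2020), Aronow and Lopatto (2026) and Dobriban et al. (2026). For the SIM, following Xia, Tong and Li (1999), Kulasekera and Lin (2006) proved that an MSE-type estimator and a U-statistic type estimator are root-$n$ consistent and asymptotically normal. Their message is that the index structure removes the effect of the dimension. However, they hold $p$ fixed, and the number of error moments they require increases with $p$.

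The results we know for growing $p$ concern other models or other targets. The error variance or signal strength is estimated by Dicker (2014) and Verzelen and Gassiat (2018) for linear models, and by Kong and Valiant (2018) and Chen, Liu and Mukherjee (2024) for known links. Sawaya, Uematsu and Imaizumi (2024) estimate an unknown monotone link at a logarithmic rate when the design is normal and $p/n$ has a positive limit. For smooth parametric Z-estimators, Lin et al. (2024) show that plug-in inference can fail beyond $p\approx n^{1/2}$ and that the jackknife reaches $p\approx n^{2/3}$.

We show that, under the assumptions of Section 2, the critical dimension for $\sigma^2$ in (1.1) is $n^{1-1/(2s)}$. For twice differentiable links this is $n^{3/4}$. The explanation is that the data locate $\theta$ only to within about $(p/n)^{1/2}$. A ripple in $g$ with a slightly shorter wavelength can have squared amplitude about $(p/n)^s$, and it cannot be told apart from noise. Our upper bounds show that all larger sources of bias can be removed.

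The first estimator is of MSE type and allows an unknown design with no smoothness. It averages products of residuals from two independent fits, as in the double cross-fitting of Newey and Robins (2018). Each fit comes from a Newton iteration in which every product is evaluated at independent copies of the previous iterate. Removing bias with independent factors is an idea from higher-order influence functions (Robins et al. 2008) and smooth functional estimation (Koltchinskii and Li 2023, Chang and Kuchibhotla 2026). That theory gives the threshold $n^{1-1/s}$ for a general $s$-smooth functional of a $p$-dimensional parameter. Here the parameter includes an unknown function, and the bias of the fit enters only through its square.

The second estimator, for normal designs, is a U-statistic in the squared differences $(Y_i-Y_j)^2$, as in Kulasekera and Lin (2006). Its kernel undoes the blur caused by an inaccurate index. The pilot direction is that of Brillinger (1982), and Hermite expansions of the link were used by Eftekhari, Banerjee and Ritov (2021). Sawaya et al. (2024) treat an estimated index as an error-prone covariate in the sense of Fan and Truong (1993), and we take the same view. Our estimator remains consistent in a range where $p/n\to\infty$, although $\theta$ cannot then be estimated consistently even for a linear link.

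Section 2 gives the estimators, the matching lower bounds and applications. The proofs are in Section 3. The paper is theoretical and reports no simulations.

## 2 Variance Estimators

Fix $s>1$ and put $\ell=\lceil s\rceil-1$. Fix constants $L\ge4$, $B\ge10$ and $0<\kappa\le1/2$. These numerical restrictions ensure that our classes contain the examples used for the lower bounds. The dimension $p=p_n\ge2$ and the distribution of the data may depend on $n$. We use the following assumptions.

**(A1)** The link belongs to the class $\mathcal H$ of functions with $|g(0)|\le L$, $\|g^{(j)}\|_\infty\le L$ for $1\le j\le\ell$, and $|g^{(\ell)}(u)-g^{(\ell)}(v)|\le L|u-v|^{s-\ell}$ for all $u,v$.

**(A2)** $E(\epsilon|X)=0$, $E(\epsilon^2|X)=\sigma^2$ and $E(\epsilon^4|X)\le B$.

**(A3)** For all orthonormal $u,v\in\mathbb R^p$, $E\exp\{(u'X)^2/B^2\}\le2$, and both $u'X$ and $(u'X,v'X)$ have densities bounded by $B$.

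**(A4)** $E\{g^{(1)}(\theta'X)^2\}\ge\kappa^2$.

**(A5)** $X\sim N(0,I_p)$ and $|Eg^{(1)}(\theta'X)|\ge\kappa$.

Let $\mathcal P$ be the class of distributions satisfying (A1)–(A4), and let $\mathcal G\subset\mathcal P$ be the class satisfying (A1), (A2) and (A5). The symbols $O_p$ and $o_p$ are uniform over the class under discussion.

Assumption (A4) quantifies the usual requirement that the mean function be non-constant, and it does not impose monotonicity. Assumption (A3) asks for no smoothness or lower bound of any density. With a suitable $B$, it holds for centered normal designs with eigenvalues bounded away from zero and infinity. It also holds for independent centered sub-Gaussian coordinates with bounded densities (Rudelson and Vershynin 2015).

### 2.1 MSE-type Estimator

#### 2.1.1 Construction

Suppose $p\le n^\gamma$ for a fixed $\gamma\in[1/2,1)$. Put
$$\delta=n^{-(1-\gamma)/2},\qquad R=\log n,\qquad h=n^{-a}\quad\text{with}\quad\frac{1-\gamma}{2s}<a<\frac{1-\gamma}{2}. \tag{2.1}$$
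Then $h^s/\delta$ and $\delta/h$ are negative powers of $n$. Fix an integer $T$, free of $n$, with $(\delta/h)^T\le h^s$. We use a bounded number of disjoint blocks of $N=\lfloor n/\log n\rfloor$ observations. The remaining $n-o(n)$ observations form the evaluation set $\mathcal E$.

*Step 1: pilot.* Take a $1/n$-net of the unit sphere with at most $(3n)^p$ points. Take also a $\delta$-net of $\mathcal H$ in the supremum norm on $[-R,R]$, consisting of $\exp\{O(R/\delta)\}$ members of $\mathcal H$. This exists because the links are uniformly Lipschitz. Let $\mathcal F$ be the set of functions $x\mapsto f(\alpha'x)$ formed from the two nets.

Divide the first block into $k_n$ groups of nearly equal size, where $k_n$ is the least odd integer above $8\log(n|\mathcal F|^2)$. Let $D(F,G)$ be the median of the group means of $(Y-F(X))^2-(Y-G(X))^2$. The pilot $f(\alpha'x)$ is a minimizer of $\max_{G\in\mathcal F}D(F,G)$ over $F\in\mathcal F$. This is the median-of-means rule of Lecué and Lerasle (2020).

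*Step 2: trimming.* Among the bins $[kh,(k+1)h)\subset[-R,R]$, retain those containing at least a fraction $h/R^2$ of the values $\alpha'X_i$ in the second block. Let $S$ be their union and put $\chi(x)=I(\alpha'x\in S)$.

Let $\mathcal V$ be the space of functions that vanish off $S$ and are polynomials of degree at most $\ell$ on each retained bin. It carries the Lebesgue $L_2$ norm, written $|\cdot|$. Derivatives are taken within bins. Let $Q\in\mathcal V$ equal, on each retained bin, the Taylor polynomial of $f$ of degree $\ell$ at the left endpoint.

*Step 3: local model.* Let $\Theta=\mathcal V\times\alpha^\perp$, with the product Euclidean structure. For $\eta_i=(P_i,\Delta_i)\in\Theta$ define
$$M(\eta_0,\dots,\eta_\ell)(x)=\sum_{j=0}^{\ell}\frac{(Q+P_0)^{(j)}(\alpha'x)}{j!}\prod_{i=1}^j\Delta_i'x,\qquad m_\eta=M(\eta,\dots,\eta). \tag{2.2}$$
The map $M$ is affine in each argument. The gradient $J(x)\in\Theta$ of $m_\eta(x)$ at $\eta=0$ is given by
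$$\langle J(x),(P,\Delta)\rangle=P(\alpha'x)+Q^{(1)}(\alpha'x)\,\Delta'x .$$
Let $\hat A$ be the average of $J(X_i)\otimes J(X_i)$ over the third block.

*Step 4: iteration.* A copy of level $0$ is the zero vector of $\Theta$. A copy of level $t+1$ is made from $\ell+1$ copies $\eta_0,\dots,\eta_\ell$ of level $t$, built on disjoint sets of blocks, and one new block $\mathcal I$. It equals
$$\eta_0+\hat A^{-1}\frac1N\sum_{i\in\mathcal I}J(X_i)\{Y_i-M(\eta_0,\dots,\eta_\ell)(X_i)\}. \tag{2.3}$$

Build $2(\ell+1)$ copies of level $T$ on disjoint sets of blocks. Apply $M$ to the first $\ell+1$ of them to get $\hat m_1$, and to the others to get $\hat m_2$. The estimator is
$$\hat d=\frac{\sum_{i\in\mathcal E}\chi(X_i)\{Y_i-\hat m_1(X_i)\}\{Y_i-\hat m_2(X_i)\}}{\sum_{i\in\mathcal E}\chi(X_i)}. \tag{2.4}$$
We set $\hat d=0$ if any step is undefined.

#### 2.1.2 Main Results

**Theorem 2.1.** *Let (A1)–(A4) hold, let $p\le n^\gamma$ with $1/2\le\gamma<1$, and let $a$ satisfy (2.1). Then, for every $\xi>0$,*
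$$\hat d=\frac1n\sum_{i=1}^n\epsilon_i^2+o_p(n^{-1/2})+O_p(n^{-2sa+\xi}).$$

*Proof.* See Section 3.3. □

**Corollary 2.2.** *Let the conditions of Theorem 2.1 hold with $\gamma<1-1/(2s)$, and take $1/(4s)<a<(1-\gamma)/2$. Then $\hat d=n^{-1}\sum_i\epsilon_i^2+o_p(n^{-1/2})$. If also the marginal law of $\epsilon$ is free of $n$ and $\tau^2=\mathrm{Var}(\epsilon^2)>0$, then*
$$\sqrt n(\hat d-\sigma^2)\xrightarrow{\mathcal D}N(0,\tau^2).$$

*Proof.* Such an $a$ exists and satisfies (2.1), and $2sa>1/2$. Apply Theorem 2.1 and the central limit theorem. □

**Remark 2.3.** For normal errors, $\tau^2=2\sigma^4$ is the information bound with $m$ known. The construction uses $s$, $L$ and $\gamma$, but no knowledge of the design. Step 1 is an exhaustive search, so we make no claim about the computing time of $\hat d$.

### 2.2 U-Statistic Type Estimator

We now assume (A5) and allow any $p$. Let $H_0,H_1,\dots$ be the Hermite polynomials, orthonormal under $N(0,1)$. Fix $0<\nu\le(s-1)/(4s)$. Split the sample into halves of size $n_0=\lfloor n/2\rfloor$, and compute from the first half
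$$\bar v=\frac1{n_0}\sum_iY_iX_i,\qquad V=\frac{\sum_{i\ne j}Y_iY_jX_i'X_j}{n_0(n_0-1)},\qquad \alpha=\frac{\bar v}{|\bar v|},\qquad \lambda=\max\Big\{1,\frac{|\bar v|^2}{V}\Big\}.$$
Let $K$ be the largest integer not exceeding $K_0=n/\sqrt{n+p}$ for which $\lambda^K\le n^\nu$. From the second half compute
$$b=\frac{\sum_{i\ne j}(Y_i-Y_j)^2\,\mathcal K(\alpha'X_i,\alpha'X_j)}{2n_0(n_0-1)},\qquad \mathcal K(u,v)=\sum_{k=0}^K\lambda^kH_k(u)H_k(v), \tag{2.5}$$
with $b=0$ if $V\le0$. Repeat with the halves exchanged, average the two values and project the average onto $[0,B]$. Call the result $\hat b$. Define
$$\psi_{n,p}=\min\Big\{1,\frac{\log(1+p/n)}{\log n}\Big\}^s.$$

**Theorem 2.4.** *Let (A1), (A2) and (A5) hold. For every sequence $p=p_n$,*
$$\hat b=\frac1n\sum_{i=1}^n\epsilon_i^2+o_p(n^{-1/2})+O_p(\psi_{n,p}).$$

*Proof.* See Section 3.4. □

**Remark 2.5.** For $0<\lambda<1$ and $K=\infty$, Mehler's formula identifies $\mathcal K(u,v)$ as the ratio of the $N(\lambda u,1-\lambda^2)$ and $N(0,1)$ densities at $v$. This is a smoothing kernel with squared bandwidth $1-\lambda^2$. In (2.5) we have $\lambda\ge1$, so the kernel sharpens instead. The estimator is computable in polynomial time, and one choice of $\nu$ serves every $s$ with $(s-1)/(4s)\ge\nu$.

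### 2.3 Lower Bounds

**Theorem 2.6.** *There is $c>0$ such that, for every sequence $p=p_n$,*
$$\liminf_{n\to\infty}\ \inf_{\tilde\sigma^2}\ \sup_{\mathcal G}\ \Pr\big\{|\tilde\sigma^2-\sigma^2|\ge c\,(n^{-1/2}+\psi_{n,p})\big\}\ge\frac14,$$
*where the infimum is over all estimators. If $p\le n$, the same bound holds over the subclass in which $g^{(1)}\ge1/2$ and $\epsilon$ is independent of $X$. If the errors in that subclass are also required to be normal, the bound holds with $\psi_{n,p}$ replaced by $\min(\psi_{n,p},n^{-1/3})$.*

*Proof.* See Section 3.5. □

**Corollary 2.7.**

(i) *Over $\mathcal P$, with $p=\lceil n^\gamma\rceil$ and $0<\gamma<1$, the supremum of the exponents $e$ for which some estimator has error $O_p(n^{-e})$ is $\min\{1/2,s(1-\gamma)\}$.*

(ii) *Over $\mathcal G$, the minimax rate in probability is $n^{-1/2}+\psi_{n,p}$. Error $O_p(n^{-1/2})$ is attainable if and only if $p=O(n^{1-1/(2s)}\log n)$. Error $o_p(1)$ is attainable if and only if $\limsup\log p/\log n\le1$.*

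*Proof.* For the upper bound in (i), apply Theorem 2.1 with $\max(\gamma,1/2)$ in place of $\gamma$, and let $a$ approach its upper limit. The lower bound follows from Theorem 2.6 and $\mathcal G\subset\mathcal P$. Part (ii) combines Theorems 2.4 and 2.6. □

**Remark 2.8.** The root-$n$ threshold is unchanged if one knows that the link is increasing and that the errors are normal and independent of $X$. For $p/n\to\infty$, our lower bound uses non-monotone links and errors whose higher conditional moments depend on $X$, as (A2) permits. We do not claim that the consistency threshold is necessary for errors independent of $X$. Over $\mathcal P$, we determine the exponent but not the subpolynomial factors.

### 2.4 Applications

Under all the conditions of Corollary 2.2, let
$$\hat\tau^2=\frac{\sum_{i\in\mathcal E}\chi(X_i)\{Y_i-\hat m_1(X_i)\}^4}{\sum_{i\in\mathcal E}\chi(X_i)}-\hat d^{\,2}.$$
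By (3.7) below, $\hat m_1-\chi m$ tends to zero in $L_4$, in probability. Minkowski's inequality and the law of large numbers then give $\hat\tau^2\xrightarrow{P}\tau^2$. Thus $\sqrt n(\hat d-\sigma^2)/\hat\tau$ is asymptotically standard normal, which yields confidence intervals for $\sigma^2$.

For two independent samples that satisfy these conditions and have equal error variances,
$$\frac{\hat d_1-\hat d_2}{(\hat\tau_1^2/n_1+\hat\tau_2^2/n_2)^{1/2}}\xrightarrow{\mathcal D}N(0,1).$$
This extends the two-sample test of Kulasekera and Lin (2006) to $n^\gamma$ covariates for any $\gamma<1-1/(2s)$, with four error moments.

## 3 Proofs

Section 3.1 contains three general lemmas. Sections 3.2 and 3.3 treat $\hat d$, Section 3.4 treats $\hat b$, and Section 3.5 proves the lower bounds.

Positive constants $c,C$ depend only on the fixed parameters and may change from line to line. We write $\|\cdot\|_q$ for the $L_q$ norm under the law of a new covariate $X$. We write $u_n\prec v_n$ if $u_n\le C_\xi n^\xi v_n$ for every $\xi>0$. Throughout, $n$ is large. When the argument depends on the range of $p_n$, we pass to subsequences.

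### 3.1 A Few General Results

**Lemma 3.1.** *Let $\eta_1,\dots,\eta_k$ be independent random vectors with $\|\mathrm{Cov}(\eta_i)\|_{\rm op}\le v$, and let the real function $\Phi$ be affine in each argument. Then*
$$E\Phi=\Phi(E\eta_1,\dots,E\eta_k),\qquad \mathrm{Var}\,\Phi\le v\sum_iE|\nabla_i\Phi|^2.$$

*Proof.* Integrate one argument at a time to obtain the identity. The gradient $\nabla_i\Phi$ is free of $\eta_i$, so the variance of $\Phi$ given the other arguments is at most $v|\nabla_i\Phi|^2$. The Efron–Stein inequality gives the bound. □

**Lemma 3.2.** *Let $g\in\mathcal H$, and let $a_k$ and $d_k$ be the Hermite coefficients of $g$ and $g^2$. For $x>0$,*
$$\sum_{k\ge x}(a_k^2+d_k^2)\le Cx^{-s},\qquad \sum_{k\ge x}k(a_k^2+d_k^2)\le Cx^{1-s}.$$

*Proof.* Let $F$ be $g$ or $g^2$, with coefficients $F_k$. By Leibniz's rule,
$$|F^{(\ell)}(u)-F^{(\ell)}(v)|\le C(1+|u|+|v|)|u-v|^{s-\ell}.$$
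For standard normal variables $Z,\tilde Z$ with correlation $1-1/j$, it follows that
$$\sum_k\frac{(k+\ell)!}{k!}F_{k+\ell}^2\{1-(1-1/j)^k\}=\tfrac12E\{F^{(\ell)}(Z)-F^{(\ell)}(\tilde Z)\}^2\le Cj^{-(s-\ell)}.$$
The left side is at least $(1-e^{-1})j^\ell\sum_{k\ge j}F_{k+\ell}^2$. Together with $\sum_kF_k^2\le C$, this proves the first bound. The second follows by summing over dyadic ranges, since $s>1$. □

The next lemma is used when $p\gg n$. Moment matching appears in variance estimation in Wang et al. (2008), and vanishing Hermite coefficients are used to hide an index in Damian et al. (2024). Here two conditional moments must be matched exactly while the error variance stays constant.

**Lemma 3.3.** *For each integer $K\ge1$ there are functions $g_0,g_1$ and a number $\vartheta\in[cK^{-s},1/100]$ such that:*

(i) *for $i=0,1$, the function $g_i-\sin$, its first $\ell$ derivatives and the $(s-\ell)$-Hölder constant of its $\ell$th derivative are bounded by $1/50$;*

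(ii) *$g_1-g_0$ and $g_1^2-g_0^2-\vartheta$ are orthogonal under $N(0,1)$ to all polynomials of degree at most $K$.*

*Proof.* Let $Z\sim N(0,1)$. For $0\le k\le K$ put
$$q_k(z)=2^{1/4}H_k(\sqrt2z),\qquad e_k(z)=q_k(z)e^{-z^2/2}.$$
A change of variable gives $Ee_j(Z)q_k(Z)=I(j=k)$ and $E|e_j(Z)q_k(Z)|\le1$. Cramér's inequality $|H_k(x)|e^{-x^2/4}\le C$ and the Hermite recurrences give $\|e_k^{(i)}\|_\infty\le C_i(k+1)^{i/2}$.

Let $\omega^2=C_1K$, with $C_1\ge1024$ to be chosen. Call a quantity *negligible* if it is bounded by $C\omega^Ce^{-\omega^2/32}$, with $C$ free of $C_1$. We claim that, for $w\ge\omega/2$,
$$Ee^{\mathrm iwZ}q_k(Z)\quad\text{and}\quad Ee^{\mathrm iwZ}e_j(Z)q_k(Z)\quad\text{are negligible.} \tag{3.1}$$
Indeed, use $\sum_kH_k(x)t^k/\sqrt{k!}=e^{tx-t^2/2}$. The first expectation is the coefficient of $t^k/\sqrt{k!}$ in $2^{1/4}\exp(t^2/2+\mathrm i\sqrt2tw-w^2/2)$. The second is the coefficient of $t^j\tilde t^{\,k}/\sqrt{j!k!}$ in $\exp\{t\tilde t+\mathrm iw(t+\tilde t)/\sqrt2-w^2/4\}$. Cauchy's estimate on circles of radius $\sqrt K$ bounds both by
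$$2\exp(K+\sqrt{2K}\,w-w^2/4)\le2e^{-w^2/8},$$
which proves (3.1).

Define
$$u(z)=\cos\omega z-\sum_{k\le K}E\{\cos(\omega Z)q_k(Z)\}\,e_k(z).$$
This function is orthogonal to every $q_k$, and the coefficients in the sum are negligible. For a small constant $c_1$, put $\beta=c_1\omega^{-s}$, $\vartheta=\beta^2/2$ and
$$v(z)=\cos(\omega z)\sum_{j\le K}x_je_j(z),\qquad g_0=\sin+v,\qquad g_1=g_0+\beta u.$$
The first orthogonality in (ii) holds for every vector $x$. The second is the linear system
$$\sum_jx_jE\{2u(Z)\cos(\omega Z)e_j(Z)q_k(Z)\}=-E\big[\{2u(Z)\sin Z+\beta(u(Z)^2-\tfrac12)\}q_k(Z)\big],\quad k\le K.$$
Since $E|e_j(Z)q_k(Z)|\le1$, replacing $u(z)$ by $\cos\omega z$ changes each entry on either side by a negligible amount. After this replacement, (3.1) with $w=2\omega$ and $w=\omega\pm1$ applies. It shows that the matrix is the identity plus a negligible matrix, and that the right side is negligible.

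For large $C_1$, the system therefore has a negligible solution. Then $v$ and its first $\ell+1$ derivatives are negligible in the supremum norm. All the norms of $\beta u$ appearing in (i) are at most $Cc_1$. Taking $C_1$ large and $c_1$ small completes the proof. □

### 3.2 Technical Results

In this subsection and the next, the conditions of Theorem 2.1 hold. Let $(f,\alpha)$ be the pilot, and put $Z=\theta'X$ and $W=\alpha'X$. With $\pi_0=\kappa^2/(4L^2)$, (A1) and (A4) give $\Pr\{|g^{(1)}(Z)|\ge\kappa/2\}\ge3\pi_0$. By (A3), there is a constant $R_0$ such that, whatever the value of $\alpha$,
$$\Pr\{|g^{(1)}(Z)|\ge\kappa/2,\ |Z|\le R_0,\ |W|\le R_0\}\ge2\pi_0. \tag{3.2}$$
Also, for unit $u$, the probability that $|u'X|>R$ is smaller than every negative power of $n$.

**Lemma 3.4.** *With probability tending to one, $\|f(W)-m\|_2\prec\delta$ and $|\theta-(\alpha'\theta)\alpha|\prec\delta$.*

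*Proof.* Put $e(F)=\|F-m\|_2$. Some $F_*\in\mathcal F$ has $e(F_*)\le C\delta$. The variable
$$(Y-F)^2-(Y-G)^2=(G-F)(2Y-F-G)$$
has mean $e(F)^2-e(G)^2$. Separating the event that one of the three indices exceeds $R$ in absolute value shows that its second moment is at most $CR^2(\|F-G\|_2+\delta)^2$.

Since $1/\delta\le n^{1/4}$, we have $k_n\prec n^\gamma=n\delta^2$. Chebyshev's inequality thus provides $\delta_1\prec\delta$ such that each group mean is within $\delta_1(\|F-G\|_2+\delta)$ of its expectation with probability at least $3/4$. By Hoeffding's inequality, the median fails to do so with probability at most $e^{-k_n/8}$. Hence, with probability at least $1-1/n$,
$$|D(F,G)-e(F)^2+e(G)^2|\le\delta_1\{e(F)+e(G)+\delta\}\quad\text{for all }F,G\in\mathcal F.$$
This gives $\max_GD(F_*,G)\prec\delta^2$. The pilot $\hat F$ satisfies $D(\hat F,F_*)\le\max_GD(F_*,G)$, so $e(\hat F)\prec\delta$.

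For the second assertion, let $v=\theta-(\alpha'\theta)\alpha$ be nonzero. Divide $[-R_0,R_0]$ into a bounded number of intervals on which $g^{(1)}$ varies by at most $\kappa/4$. On those that meet $\{|g^{(1)}|\ge\kappa/2\}$, the link is monotone with $|g^{(1)}|\ge\kappa/4$. So for all $y$ and $t>0$ the set
$$\{z:\ |z|\le R_0,\ |g^{(1)}(z)|\ge\kappa/2,\ |g(z)-y|\le t\}$$
has length at most $Ct$.

The density of $(Z,W)$ is at most $B/|v|$. The part of the event in (3.2) where $|g(Z)-f(W)|\le t$ therefore has probability at most $Ct/|v|$. For $t=c|v|$ this is at most $\pi_0$. Hence $\|m-f(W)\|_2\ge c\sqrt{\pi_0}\,|v|$. □

By (2.2), $M-Q(W)$ is a sum of terms of the two forms
$$\frac{Q^{(j)}(W)}{j!}\prod_{i=1}^j\Delta_i'X\quad(1\le j\le\ell),\qquad \frac{P_0^{(j)}(W)}{j!}\prod_{i=1}^j\Delta_i'X\quad(0\le j\le\ell).$$
We call these monomials of degree $j$ and $j+1$, respectively. A monomial of degree $k$ is multilinear in $k$ distinct arguments of $M$. Let $A=E\{J(X)\otimes J(X)\}$.

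**Lemma 3.5.** *With probability tending to one, the first three blocks are such that the following hold for every fixed $q\ge4$.*

(i) *$\Pr(W\notin S)\le C/R$, and $|P|\prec\|P(W)\|_2$ for all $P\in\mathcal V$.*

(ii) *A monomial $G$ of degree $k$ satisfies $\|G\|_2\prec h^{1-k}\prod|\eta_i|$ and $\|G\|_q\le C_qh^{1/2-k}\prod|\eta_i|$, where the products run over its $k$ arguments.*

(iii) *There is $\eta_*\in\Theta$ with $|\eta_*|\prec\delta$ and $\|\chi m-m_{\eta_*}\|_q\le C_qh^s$.*

(iv) *$\|A\|_{\rm op}\le C$, $\|\hat A^{-1}\|_{\rm op}\prec1$ and $\|I-\hat A^{-1}A\|_{\rm op}\prec\delta$.*

*Proof.* **(i)** Since $Nh/R^2$ exceeds a positive power of $n$, Chernoff's bounds apply simultaneously to all bins. Every retained bin has probability at least $h/(2R^2)$, and every discarded bin has probability at most $2h/R^2$. There are at most $2R/h$ bins, which gives the first claim.

We use the following form of Remez's inequality. For a nonzero polynomial $P$ of degree at most $\ell$ on an interval of length $h$, the set $\{|P|\le t\sup|P|\}$ has length at most $4ht^{1/\ell}$. Take $t=(16BR^2)^{-\ell}$. Within a retained bin, the complement of that set has probability at least $h/(4R^2)$. Summing over bins gives $\|P(W)\|_2^2\ge t^2|P|^2/(4R^2)$.

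**(ii)** Rescaling each bin to unit length gives
$$\|P^{(j)}\|_\infty\le Ch^{-j-1/2}|P|,\qquad \|P^{(j)}(W)\|_2\le Ch^{-j}|P|. \tag{3.3}$$
By interpolation and Hölder's inequality, for any function $F$ of $X$,
$$\|P^{(j)}(W)F\|_2\le Ch^{-j-1/q}|P|\,\|F\|_q. \tag{3.4}$$
By (A3), $\|\prod_i\Delta_i'X\|_q\le C_q\prod_i|\Delta_i|$. Also $\|Q^{(j)}\|_\infty\le C$ for $j\ge1$, because $f\in\mathcal H$. The $L_q$ bound now follows from (3.3). The $L_2$ bound follows from (3.4) with $q$ arbitrarily large.

**(iii)** Let $c_0=\alpha'\theta$, $g_*(w)=g(c_0w)$ and $\Delta_*=(\theta-c_0\alpha)/c_0$. By Lemma 3.4, $|c_0|\to1$ and $|\Delta_*|\prec\delta$. We have $g_*\in\mathcal H$ and $m(X)=g_*(W+\Delta_*'X)$.

Define $Q_*$ from $g_*$ as $Q$ was defined from $f$, and put $\eta_*=(Q_*-Q,\Delta_*)$. For $W\in S$, $m_{\eta_*}(X)$ is the Taylor polynomial of $g_*$ belonging to the bin of $W$, evaluated at $W+\Delta_*'X$. Thus
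$$|\chi m-m_{\eta_*}|\le C(h+|\Delta_*'X|)^s,$$
which gives the $L_q$ bound. By (i) and Lemma 3.4,
$$|Q_*-Q|\prec\|(Q_*-Q)(W)\|_2\le Ch^s+L\|\Delta_*'X\|_2+\|m-f(W)\|_2\prec\delta.$$

**(iv)** The bound on $A$ follows from (3.3) and (A3). We next bound $A$ from below. By (3.3), $\|(Q-Q_*)^{(1)}(W)\|_2\prec\delta/h$. With (i) and the uniform continuity of $g_*^{(1)}$, this shows that $Q^{(1)}(W)-c_0g^{(1)}(Z)\to0$ in probability. By (3.2), the event $\{|Q^{(1)}(W)|\ge\kappa/4,\ |W|\le R_0\}$ has probability at least $\pi_0$.

Let $\eta=(P,\Delta)$ with $\Delta\ne0$. The density of $(W,\Delta'X/|\Delta|)$ is bounded by $B$. So the part of this event where $|\langle J,\eta\rangle|\le t$ has probability at most $Ct/|\Delta|$. It follows that $\|\langle J,\eta\rangle\|_2\ge c|\Delta|$, which is also true for $\Delta=0$. Then (i) gives
$$|P|\prec\|P(W)\|_2\le\|\langle J,\eta\rangle\|_2+C|\Delta|\le C\|\langle J,\eta\rangle\|_2.$$
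Hence $\|A^{-1}\|_{\rm op}\prec1$.

Finally, we use the matrix Bernstein inequality (Tropp 2012). For $N$ i.i.d. vectors of dimension at most $n$, with squared length at most $\Lambda$ and a second-moment matrix of bounded norm, it bounds the error of the sample second-moment matrix by
$$C\{(\Lambda\log n/N)^{1/2}+\Lambda\log n/N\}$$
with probability at least $1-1/n$. Here $|J(X)|^2\le C(h^{-1}+|X|^2)$. The event $|X|^2>pR^2$ has probability, and makes a contribution to $A$, smaller than every negative power of $n$. Truncating there, we may take $\Lambda\prec n\delta^2$. Thus $\|\hat A-A\|_{\rm op}\prec\delta$, and (iv) follows. □

### 3.3 Decomposition of $\hat d$

We condition on the first three blocks and assume the conclusions of Lemma 3.5. Part (iv) and (3.4) give, for $q\ge4$,
$$|E(JF)|\le C\|F\|_2,\qquad \|\langle J,v\rangle F\|_2\le C_qh^{-1/q}|v|\,\|F\|_q. \tag{3.5}$$
Let $\partial_iM:\Theta\to L_2$ be the derivative of $M$ in its $i$th argument. Suppose the arguments of $M$ are independent and satisfy $E|\eta_i|^2\prec\delta^2$. Parts (ii) and (iii), with $h^s\le\delta\le h$, then give
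$$E\|\partial_iM\|_{\rm op}^2\prec1,\qquad E\|\chi m-M\|_2^2\prec\delta^2, \tag{3.6}$$
$$E\|\chi m-M\|_q^2\prec\delta^2/h\quad\text{for each fixed }q\ge4. \tag{3.7}$$
Only second moments of the arguments are needed, because no monomial uses an argument twice.

**Lemma 3.6.** *Let $\hat\eta_t$ be a copy of level $t\le T$, and let $\bar\eta_t=E\hat\eta_t$. Then*
$$|\bar\eta_t-\eta_*|\prec(\delta/h)^t\delta+h^s,\qquad \|\mathrm{Cov}(\hat\eta_t)\|_{\rm op}\prec n^{-1},\qquad E|\hat\eta_t|^2\prec\delta^2.$$

*Proof.* The third bound follows from the first two, since $\dim\Theta\prec n\delta^2$. We argue by induction, the case $t=0$ being Lemma 3.5(iii).

By independence and Lemma 3.1, the means obey the exact recursion
$$\bar\eta_{t+1}=\bar\eta_t+\hat A^{-1}E\{J(\chi m-m_{\bar\eta_t})\},$$
where we have used that $J=0$ when $\chi=0$. Write $m_\eta=Q(W)+\langle J,\eta\rangle+\mathcal N(\eta)$, where $\mathcal N$ collects the monomials of degree at least two. Then
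$$\bar\eta_{t+1}-\eta_*=(I-\hat A^{-1}A)(\bar\eta_t-\eta_*)+\hat A^{-1}E\big[J\{\chi m-m_{\eta_*}+\mathcal N(\eta_*)-\mathcal N(\bar\eta_t)\}\big].$$
Changing one argument at a time in Lemma 3.5(ii) gives
$$\|\mathcal N(\eta_*)-\mathcal N(\bar\eta_t)\|_2\prec(\delta/h)|\bar\eta_t-\eta_*|.$$
By (3.5) and Lemma 3.5(iii,iv), $|\bar\eta_{t+1}-\eta_*|\prec(\delta/h)|\bar\eta_t-\eta_*|+h^s$. This proves the first bound.

For the second, let $u\in\Theta$ be a unit vector and put $v=\hat A^{-1}u$, so that $|v|\prec1$. Given the copies $\eta_0,\dots,\eta_\ell$ in (2.3), the variance of $\langle u,\hat\eta_{t+1}\rangle$ is at most
$$N^{-1}\big\{\sigma^2\|\langle J,v\rangle\|_2^2+\|\langle J,v\rangle(\chi m-M)\|_2^2\big\}.$$
Its expectation is $\prec n^{-1}$, by (3.5) and (3.7) with $q$ arbitrarily large.

The conditional mean is $\langle u,\eta_0\rangle+E_X\{\langle J,v\rangle(\chi m-M)\}$. It is affine in each copy, and its $i$th gradient has norm at most $1+C|v|\,\|\partial_iM\|_{\rm op}$. By Lemma 3.1, (3.6) and the induction hypothesis, its variance is also $\prec n^{-1}$. □

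*Proof of Theorem 2.1.* Put $e_k=\chi m-\hat m_k$, $k=1,2$. These functions vanish where $\chi=0$, so the summand in the numerator of (2.4) is
$$\chi\epsilon^2+\epsilon(e_1+e_2)+e_1e_2.$$

The average of the middle term over $\mathcal E$ has mean zero and variance $\prec\delta^2/n$, by (3.6). It is therefore $o_p(n^{-1/2})$.

Let $\Phi=E_X(e_1e_2)$. The average of the last term differs from $\Phi$ by a variable with second moment at most
$$|\mathcal E|^{-1}E\|e_1\|_4^2\,E\|e_2\|_4^2\prec\delta^4/(nh^2).$$
This difference is $o_p(n^{-1/2})$. The variable $\Phi$ is affine in each of the $2(\ell+1)$ independent copies of level $T$. By Lemmas 3.1, 3.5 and 3.6,
$$E\Phi=\|\chi m-m_{\bar\eta_T}\|_2^2\prec h^{2s}.$$
The gradient of $\Phi$ in a copy used by $\hat m_1$ has norm at most $\|\partial_iM\|_{\rm op}\|e_2\|_2$, and these two factors are independent. The same holds with the fits exchanged. Lemma 3.1 and (3.6) give $\mathrm{Var}\,\Phi\prec\delta^2/n$. Hence the last term contributes $O_p(n^\xi h^{2s})+o_p(n^{-1/2})$.

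Finally, the blocks contain $o(n)$ observations and $\Pr(W\notin S)\to0$. Thus $n^{-1}\sum_{\mathcal E}\chi(X_i)\xrightarrow{P}1$, and (A2) gives
$$\sum_{i\in\mathcal E}\chi(X_i)(\epsilon_i^2-\sigma^2)=\sum_{i=1}^n(\epsilon_i^2-\sigma^2)+o_p(n^{1/2}).$$
Substitution in (2.4) completes the proof. □

### 3.4 Decomposition of $\hat b$

Assume (A1), (A2) and (A5). If $p>n^{3/2}$, then $\psi_{n,p}\ge2^{-s}$ and Theorem 2.4 is immediate. So let $p\le n^{3/2}$, and put $t_n=\log(1+p/n)$. With the notation of Section 2.2, let
$$Z=\theta'X,\qquad W=\alpha'X,\qquad \rho=\alpha'\theta,\qquad r=\lambda\rho^2,\qquad t=\log\lambda.$$

**Lemma 3.7.** *We have $\Pr(V>0)\to1$, $t=O_p(t_n)$, $r-1=O_p(\sqrt p/n)$ and $K|r-1|=O_p(1)$.*

*Proof.* By Stein's identity, $E(YX)=a_1\theta$ with $|a_1|=|Eg^{(1)}(Z)|\ge\kappa$. Also $\|E(Y^2XX')\|_{\rm op}\le C$. Hence $\theta'\bar v=a_1+o_p(1)$.

Write $X_i=Z_i\theta+X_i^\perp$. The part of $V$ involving $Z_iZ_j$ equals $(\theta'\bar v)^2+O_p(1/n)$. Since $E(YX^\perp)=0$, the other part is a degenerate U-statistic, with variance at most $Cp/n^2$. Thus
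$$V=(\theta'\bar v)^2+O_p(\sqrt p/n),$$
and $V\ge\kappa^2/2$ with probability tending to one. Moreover,
$$|\bar v|^2=(1-1/n_0)V+n_0^{-2}\sum_iY_i^2|X_i|^2.$$
So $\lambda\le1+O_p(p/n)$, which gives the bound on $t$.

If $\lambda>1$, then $r=(\theta'\bar v)^2/V$. If $\lambda=1$, then $(\theta'\bar v)^2/V\le r\le1$. In both cases $r-1=O_p(\sqrt p/n)$. The last assertion follows from $K\le n/\sqrt p$. □

*Proof of Theorem 2.4.* Condition on the first half. Let $U=\frac12(Y_1-Y_2)^2\mathcal K(W_1,W_2)$ be the kernel of $b$, evaluated at two new observations. By (A2) and normality,
$$E\{YH_k(W)\}=\rho^ka_k,\qquad E\{Y^2H_k(W)\}=\rho^kd_k+\sigma^2I(k=0).$$
Put $\tilde g=\sum_{k\le K}(\lambda\rho)^ka_kH_k$ and $\tilde G=\sum_{k\le K}(\lambda\rho)^kd_kH_k$. Then
$$2E(U|X_1,Y_1)=Y_1^2-2Y_1\tilde g(W_1)+\tilde G(W_1)+\sigma^2=\epsilon_1^2+\sigma^2+\Gamma_1, \tag{3.8}$$
where
$$\Gamma=-2Y\{\tilde g(W)-g(Z)\}+\tilde G(W)-g(Z)^2.$$
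We treat the three terms of the Hoeffding decomposition of $b$ in turn.

*The mean.* Taking expectations in (3.8) gives
$$EU-\sigma^2=\sum_{k>K}a_k^2+\sum_{k\le K}(1-r^k)a_k^2.$$
For $k\le K$ we have $|1-r^k|\le k|r-1|e^{K|r-1|}$. The definition of $K$ gives $K+1>\min(K_0,\nu\log n/t)$. By Lemmas 3.2 and 3.7,
$$EU-\sigma^2=O_p(\psi_{n,p}+K_0^{-s}+\sqrt p/n).$$
If $p\le n/\log n$, the last two terms are $o(n^{-1/2})$. Otherwise they are $O(n^{-1/4})$, whereas $\psi_{n,p}\ge c(\log n)^{-2s}$. So the bias has the required order.

*The linear term.* By (3.8), this is the average of $\epsilon_i^2-\sigma^2$ plus the centered average of the $\Gamma_i$. It suffices to show that
$$E\Gamma^2=o_p(1)+O_p(n\psi_{n,p}^2). \tag{3.9}$$
The component of $\tilde g(W)-g(Z)$ in the $k$th Hermite chaos of $X$ has squared norm $a_k^2w_k$, where
$$w_k=(\lambda r)^k-2r^k+1\quad(k\le K),\qquad w_k=1\quad(k>K).$$
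The same holds for $\tilde G(W)-g(Z)^2$, with $d_k$ in place of $a_k$.

Gaussian integration by parts gives $E(Z^2F^2)\le2EF^2+4E|\nabla F|^2$ for $F=F(X)$. In addition, $E|\nabla F|^2=\sum_kk\|F_k\|_2^2$, where the $F_k$ are the chaos components of $F$. Since $E(Y^2|X)\le C(1+Z^2)$ and $w_0=0$, we obtain
$$E\Gamma^2\le C\sum_{k\ge1}k(a_k^2+d_k^2)w_k.$$

By Lemma 3.7, $w_k\le O_p(1)\lambda^{\min(k,K)}$ uniformly in $k$. By Lemma 3.2, the terms with $k>1/t$ sum to $O_p(n^\nu t_n^{s-1})$, and those with $k\le1/t$ sum to $O_p(1)$. The latter sum is $o_p(1)$ if $p/n\to0$. Indeed, $w_k\xrightarrow{P}0$ for each fixed $k$ in that case, and Lemma 3.2 controls the tails uniformly.

If $t_n\le n^{-1/(3s)}$, then $n^\nu t_n^{s-1}\to0$ by the choice of $\nu$, so $E\Gamma^2=o_p(1)$. Otherwise $n\psi_{n,p}^2\ge n^{1/3}(\log n)^{-2s}$, whereas $E\Gamma^2=O_p\{n^{1/4}(\log n)^{s-1}\}$. This proves (3.9).

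*The degenerate term.* Let $U^*=U\,I(|W_1|\le\log n,\ |W_2|\le\log n)$. We have $E(Y^4|W)\le C(1+W^4)$, $K\le\sqrt n$ and $\nu<1/4$. Hence
$$EU^{*2}\le C(\log n)^4\sum_{k\le K}\lambda^{2k}\le C(\log n)^4n^{1/2+2\nu}=o(n).$$
The degenerate U-statistic generated by $U^*$ thus has variance $o(1/n)$. Without truncation, $EU^2\le C(K+1)^3n^{2\nu}$ is polynomially bounded. The Cauchy–Schwarz inequality then gives $E|U-U^*|=o(1/n)$. So the whole degenerate term is $o_p(n^{-1/2})$.

We have shown that $b$ is the average of the $\epsilon_i^2$ over the second half, up to $o_p(n^{-1/2})+O_p(\psi_{n,p})$. Averaging with the exchanged version gives the full-sample expansion. Since $\sigma^2\le\sqrt B<B$, the average $n^{-1}\sum_i\epsilon_i^2$ lies in $[0,B]$ with probability tending to one. On that event, projection cannot increase the remainder. □

### 3.5 Proof of the Lower Bounds

We use Le Cam's method. Suppose two priors give probability $1-o(1)$ to the class, and $\sigma^2$ takes fixed values under them that differ by $\vartheta$. If the two marginal laws of the data are at total variation distance $v$, then every estimator errs by at least $\vartheta/2$ with probability at least $(1-v)/2-o(1)$ somewhere in the class.

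We also use the following bound of Davidson and Szarek (2001). For $k\le k'$, the singular values of a $k\times k'$ standard normal matrix lie within $\sqrt k+x$ of $\sqrt{k'}$ with probability at least $1-2e^{-x^2/2}$. Let $\mathbf X$ denote the $n\times p$ design matrix.

The term $n^{-1/2}$ follows from Pinsker's inequality, with $g(z)=z$ and normal errors of variances $1$ and $1+cn^{-1/2}$. This settles $p<\sqrt n$, where $\psi_{n,p}\le n^{-1/2}$. It remains to obtain the term $\psi_{n,p}$ for larger $p$.

**Case 1: $\sqrt n\le p\le n$.** We hide a periodic ripple on top of a linear trend. Periodic links also give the computationally hard instances of Song, Zadik and Bruna (2021). The difficulty here is that the trend is informative about the index.

For a small constant $c_1$, put
$$\Lambda=100n,\qquad \omega^2=32\Lambda\log n/p,\qquad \beta=c_1\omega^{-s}.$$
Then $\beta^2\asymp\psi_{n,p}$ and $n\beta^2\le p/\log n$. Draw $u\sim N(u_0,\Lambda^{-1}I_p)$, where $u_0$ is a fixed unit vector. Consider the hypotheses
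$$\mathrm H_0:\ Y_i=u'X_i+\beta\cos\phi_i+\zeta_i,\qquad \mathrm H_1:\ Y_i=u'X_i+\beta\cos(\omega u'X_i)+\zeta_i,$$
where the $\phi_i$ are uniform on $[0,2\pi]$, the $\zeta_i$ are standard normal, and all these variables are independent. Under $\mathrm H_0$ the cosine is part of the error and $\sigma^2=1+\beta^2/2$. Under $\mathrm H_1$ it is part of the link and $\sigma^2=1$.

The index is $u/|u|$, and $0.8\le|u|\le1.2$ with probability tending to one. On this event, for small $c_1$, both models belong to $\mathcal G$, have $g^{(1)}\ge1/2$ and have errors independent of $X$.

We pass to a more informative experiment, in which one observes $\mathbf X$ and
$$u^*=u+\Lambda^{-1/2}\xi,\qquad Y_i^*=\beta\cos\varphi_i+\zeta_i^*.$$
Here $\xi\sim N(0,I_p)$ and $\zeta_i^*\sim N(0,1/2)$ are independent noises. The phase is $\varphi_i=\phi_i$ under $\mathrm H_0$ and $\varphi_i=\omega u'X_i$ under $\mathrm H_1$.

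With probability tending to one, $\|\mathbf X\|_{\rm op}^2\le\Lambda/2$. On that event, add to $\mathbf Xu^*+Y^*$ a conditionally independent centered normal vector with covariance $I_n/2-\mathbf X\mathbf X'/\Lambda$. Under either hypothesis, the result has exactly the law of $(Y_1,\dots,Y_n)$ given $(\mathbf X,u)$. It therefore suffices to show that the chi-square divergence $\mathrm D$ between the two laws in the new experiment tends to zero.

Let $q_\varphi$ be the $N(\beta\cos\varphi,1/2)$ density, let $q$ be its average over $\varphi\in[0,2\pi]$, and put
$$\Omega(\varphi,\tilde\varphi)=\int(q_\varphi-q)(q_{\tilde\varphi}-q)/q.$$
This function integrates to zero over a period of $\varphi$. By the Cauchy–Schwarz inequality and convexity of the chi-square divergence, $|\Omega|\le e^{8\beta^2}-1\le C\beta^2$.

Given $u^*$, let $u$ and $\tilde u$ be independent draws from the posterior $N\{(u_0+u^*)/2,\,I_p/(2\Lambda)\}$. They are independent of $\mathbf X$. Hence
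$$1+\mathrm D=E\{1+E_X\Omega(\omega u'X,\omega\tilde u'X)\}^n.$$

Let $d$ be the distance from $u$ to the line spanned by $\tilde u$. Given $\tilde u'X$, the variable $\omega u'X$ is normal with variance $\omega^2d^2$. Modulo $2\pi$, its $j$th Fourier coefficient has modulus $e^{-j^2\omega^2d^2/2}$. Using its Fourier series when $\omega d\ge1$, and the bound on $\Omega$ otherwise, we get
$$|E_X\Omega(\omega u'X,\omega\tilde u'X)|\le C\beta^2e^{-\omega^2d^2/2}.$$

Given $(u^*,\tilde u)$, the variable $2\Lambda d^2$ is noncentral chi-square with $p-1$ degrees of freedom. It exceeds $p/4$ except with probability at most $e^{-cp}$, and when it does, $\omega^2d^2/2\ge2\log n$. Therefore
$$1+\mathrm D\le e^{C/n}+\exp(-cp+Cn\beta^2)\longrightarrow1.$$
This proves the bound in Case 1.

For normal errors, reduce $\beta$ if necessary so that $\beta^2\le n^{-1/3}$. The preceding argument is unaffected. Let $\mu_k$ and $\tilde\mu_k$ be the moments of $\beta\cos\phi$ and of $N(0,\beta^2/2)$. They agree for $k\le3$. The $N(0,1+\beta^2/2)$ density is at least half the standard normal density. A Hermite expansion thus bounds the chi-square divergence of the law of $\beta\cos\phi+\zeta$ from $N(0,1+\beta^2/2)$ by
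$$2\sum_{k\ge4}(\mu_k-\tilde\mu_k)^2/k!\le C\beta^8.$$
Since $n\beta^8\to0$, the errors under $\mathrm H_0$ may be replaced by normal ones at a cost of $o(1)$ in total variation.

**Case 2: $n<p\le C_0n$,** where $C_0$ is a large constant fixed in Case 3. Apply Case 1 to the first $n$ coordinates. This suffices because $\psi_{n,p}\asymp\psi_{n,n}$.

**Case 3: $p>C_0n$.** Take $g_0,g_1,\vartheta$ from Lemma 3.3 with $K=\lceil16\log n/\log(p/n)\rceil$, so that $\vartheta\ge c\psi_{n,p}$. Put $\sigma_0^2=1+\vartheta$ and $\sigma_1^2=1$. For $i=0,1$, define a distribution $\pi_i(\cdot|z)$ on $\{-2,0,2\}$ by
$$\pi_i(\pm2|z)=\{g_i(z)^2+\sigma_i^2\pm2g_i(z)\}/8.$$
These are valid probabilities, because $1\le\sigma_i^2\le1.01$ and $|g_i|\le1.02$. The distribution has mean $g_i(z)$, variance $\sigma_i^2$ and fourth central moment at most $3.02^2\times1.01<10$. By Lemma 3.3(ii), for each $y$ the function
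$$F_y(z)=\pi_1(y|z)-\pi_0(y|z)$$
has no Hermite coefficients of order at most $K$.

Draw $u\sim N(0,\varsigma^{-2}I_p)$ with $\varsigma=\sqrt p-2\sqrt n$. Under hypothesis $i$, draw each $Y_j$ from $\pi_i(\cdot|u'X_j)$. For large $C_0$, $|u|$ lies in any prescribed neighborhood of $1$ with probability tending to one. By Lemma 3.3(i), the link $z\mapsto g_i(|u|z)$ then belongs to $\mathcal H$. Its mean slope is at least $|u|(e^{-|u|^2/2}-1/50)\ge1/2$. Both models thus belong to $\mathcal G$.

With probability tending to one, the singular values of $\mathbf X$ lie in $[\varsigma,\sqrt p+2\sqrt n]$. Given such an $\mathbf X$, the vector $\mathbf Xu$ has the law of $w+\xi$, where
$$\xi\sim N(0,I_n),\qquad w\sim N(0,\varsigma^{-2}\mathbf X\mathbf X'-I_n)$$
are independent. For large $C_0$, each $w_j$ has variance at most $10(n/p)^{1/2}\le\frac12(n/p)^{1/4}$.

Reveal $w$, which can only increase the total variation distance. The responses are then independent. Since $EH_k(x+\xi_j)=x^k/\sqrt{k!}$ and $|F_y|\le1$, the Cauchy–Schwarz inequality gives
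$$E_w\big\{E_\xi F_y(w_j+\xi_j)\big\}^2\le\sum_{k>K}\frac{Ew_j^{2k}}{k!}\le\sum_{k>K}(n/p)^{k/4}\le2n^{-4}.$$
Summing over the three values of $y$ and the $n$ observations bounds the expected total variation distance by $Cn\cdot n^{-2}$, which tends to zero. This completes the proof of Theorem 2.6. □
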